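# What are the unlabelled worth? Limits of semi-supervised learning via debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased semi-supervised learning (DeSSL) adds to the empirical risk a mean-zero term built from a label-free surrogate of the loss. Its guarantees compare it with one baseline, empirical risk minimisation on the labelled data. We compare it with supervised learning as a whole. Consider $M$ models and a surrogate fixed in advance, with bounded differences of loss and of weighted surrogate between models. For any fixed $\eta>0$, we construct a supervised learner that uses $(1+\eta)n$ labels. On every distribution, its expected risk exceeds that of the DeSSL minimiser, trained on $n$ labels and any amount of unlabelled data, by at most $O(\log^2(Mn)/n)$. The learner is improper: it uses one model inside a region of the input space and another outside. An example shows that a gap of order $\log M/n$ is unavoidable. In contrast, biased pseudo-labelling can beat every supervised learner that has $5n$ labels by order $\sqrt{\log M/n}$. In this setting, and up to logarithms, debiasing therefore reduces the largest possible benefit of unlabelled data from $n^{-1/2}$ to $n^{-1}$. For arbitrary classes, we also attain the Rademacher guarantee of DeSSL, in expectation, without unlabelled data.

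## 1 Introduction

Semi-supervised learning (SSL) is attractive because the distribution of the inputs may reveal something about the labels. It is risky for the same reason, since a method that expects such a link can fail when the link is absent. Schmutz, Humbert and Mattei (2023) proposed a remedy, DeSSL, which turns the usual SSL objectives into unbiased estimates of the risk. They proved that it is consistent, that it can reduce variance, and that it satisfies a generalisation bound. The same type of objective underlies prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023).

These results are measured against the *complete case*, which minimises the empirical risk of the labelled points. A better surrogate gives a smaller variance, so one might expect the advantage of DeSSL to grow with the quality of the surrogate. However, a surrogate is also useful to a learner that has no unlabelled data.

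A toy example makes the point. Let $y=x\in\{-1,1\}$, take the two constant classifiers as models, and use the surrogate $H(\theta;x)=\mathbb 1[\theta\ne x]$. With unlimited unlabelled data, DeSSL knows both risks exactly and always selects the better constant. Yet the surrogate also says which constant is right *at each input*, so a supervised learner can make no error at all.

We show that this is a general phenomenon. Where the surrogate is detectably correlated with the loss, it indicates where to exchange one model for another. Elsewhere, the debiased term acts like independent noise, which a supervised learner can generate for itself.

### 1.1 Contributions

Throughout, labels are missing completely at random, the surrogate is fixed before the data are seen, and DeSSL means a global minimiser of the debiased objective.

- For $M$ models with bounded differences of loss and weighted surrogate, we match the expected risk of DeSSL by supervised learning on every distribution (Theorem 3.1). With a fixed fraction of extra labels, the error is $O(\log^2(Mn_l)/n_l)$, where $n_l$ is the number of labels given to DeSSL.
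- We show that this is optimal up to logarithmic factors (Theorem 4.1), and that biased SSL can have a much larger advantage, of order $\sqrt{\log M/n_l}$ (Theorem 4.2).
- With no extra labels, we attain in expectation the Rademacher guarantee of DeSSL for arbitrary classes (Theorem 3.2). In smooth parametric models, we match or improve its asymptotic mean excess risk (Proposition 3.3).

## 2 Semi-supervised learning and its supervised competitors

### 2.1 Biased and debiased objectives

Let $P$ be the law of $z=(x,y)$, and write $Pf$ for the expectation of $f$. A model $\theta\in\Theta$ has loss $L(\theta;x,y)$, finite risk $\mathcal R(\theta)=PL(\theta)$ and surrogate $H(\theta;x)$. Given the pattern of missing labels, we have independent i.i.d. samples of $n_l$ labelled and $n_u$ unlabelled points, with empirical means $\hat P_l$ and $\hat P_u$. We allow $n_u=\infty$, meaning $\hat P_u=P$. The two objectives are

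$$\hat{\mathcal R}_{SSL}=\hat P_lL+\lambda\hat P_uH,\qquad \hat{\mathcal R}_{DeSSL}=\hat P_lL+\lambda\hat P_uH-\lambda\hat P_lH .$$

We write $\hat\theta_{DeSSL}$ for any minimiser of the second. The complete case $\hat\theta_{CC}$ corresponds to $\lambda=0$. We assume that minimisers exist and that all suprema and selections are measurable.

### 2.2 Learning without the unlabelled data

A *predictor* $f$ assigns a model $f(x)\in\Theta$ to each input. Its risk is $\mathcal R(f)=\mathbb E\,L(f(x);x,y)$, and its excess risk is $\mathcal R(f)-\inf_\theta\mathcal R(\theta)$. A *supervised learner* builds a predictor from labelled points alone. It knows $L$, $H$ and $\lambda$, and it may evaluate $H$ at the test input. It is *proper* if $f$ is always constant.

### 2.3 What is known about the value of unlabelled data

Analyses of debiased objectives mostly concern the variance of an estimate or of a gradient. Xu, Witten and Shojaie (2025) derive efficiency bounds, and Mani et al. (2025) determine when tuning $\lambda$ hurts in finite samples. Shoham et al. (2025) prove optimisation guarantees, and Yuval and Rosset (2022) study the risk in generalised linear models. Su, Zhou and Huang (2026) beat supervised minimax rates using pseudo-labels that carry information beyond $x$, which is outside our setting.

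A separate literature asks whether unlabelled data help at all. They do not improve worst-case rates in realisable classification (Tolstikhin and Lopez-Paz, 2016), but they do help on particular families of distributions (Göpfert et al., 2019; Golovnev, Pál and Szörényi, 2019).

The work closest in aim to ours is that of Dughmi and Pour (2026). In realisable binary classification, their supervised learners compete, marginal by marginal, with every guarantee that unlabelled data can certify. This requires an essentially quadratic increase in the number of labels. We treat one family of methods and compete with its *actual* expected risk, for general bounded losses and with a small fraction of extra labels. We know of no earlier comparison of this kind for debiased objectives.

## 3 DeSSL without unlabelled data

### 3.1 Can a supervised learner match the risk of DeSSL?

Say that the problem has *spread* at most $B$ if, for all $\theta,\theta',x,y$,

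$$|L(\theta;x,y)-L(\theta';x,y)|\le B,\qquad|\lambda H(\theta;x)-\lambda H(\theta';x)|\le B .$$

Below, $C$ denotes a universal constant whose value may change.

**Theorem 3.1.** *Let $\Theta$ contain $M\ge2$ models, with spread at most $B$. Let $2\le m\le n_l$ and $1\le n_u\le\infty$, and put $\ell=\log(Mm)$. There is a supervised learner $\hat f$, using $n_l+4m$ labelled points, such that for every $P$,*

$$\mathbb E\,\mathcal R(\hat f)\le\mathbb E\,\mathcal R(\hat\theta_{DeSSL})+CB\,\frac{n_l}{m}\,\min\left\{\frac{\ell^2}{m},\Big(\frac\ell m\Big)^{3/4}\right\}.$$

The proof is in Appendices A and B. When $m$ is a fixed fraction of $n_l$, the first bound is $O(B\ell^2/n_l)$. The second is negligible next to the usual scale $B\sqrt{\ell/n_l}$ whenever $\ell=o(n_l)$. If $M$ is polynomial in $n_l$, taking $m=\lceil n_l^{4/5}\rceil$ gives error $o(Bn_l^{-1/2})$ with $(1+o(1))n_l$ labels.

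The theorem is also a lower bound for DeSSL. On any family of distributions, a minimax lower bound for supervised learners with $n_l+4m$ labels holds for DeSSL, up to the stated error, whatever the surrogate of spread at most $B$. The family may be defined by a cluster assumption, a manifold assumption or any other link between inputs and labels.

**The learner.** If $n_u<m$, run DeSSL itself, using spare inputs as unlabelled data. Otherwise, rescale so that $B=1$. Split the sample into batches of sizes $m$, $n_l+m$, $m$ and $m$, with empirical means $\hat P_0,\hat P_1,\hat P_2,\hat P_3$. Let $q=\lceil7\ell\rceil+2$ if $\ell^5\le m$, and $q=2$ otherwise. Put

$$\delta=\sqrt{\frac{8(q+3)\ell}{m}},\qquad s=\sqrt{1+\frac m{n_l}},\qquad\tau=\frac{s-1}2 .$$

A *contrast* is a vector $c\in\mathbb R^\Theta$ with zero sum and at most $q$ non-zero entries. A *region* is a set $\{x:\sum_\theta c_\theta\lambda H(\theta;x)>t\}$, where $c$ is a contrast and $t\in\mathbb R$.

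1. *Patching.* For each $\theta$, find the largest certified gain from using another model $\theta'$ on a region $A$:
$$\Gamma(\theta)=\max_{\theta',A}\Big(\hat P_0\big[(L(\theta)-L(\theta'))\mathbb 1_A\big]-4\delta\sqrt{\hat P_0(A)}-2\delta^2\Big)_+ .$$
Let $f_\theta$ use the maximising $\theta'$ on the maximising $A$, and $\theta$ elsewhere. If $\Gamma(\theta)=0$, let $f_\theta\equiv\theta$.

2. *Selection.* Return $\hat f=f_{\tilde\theta}$, where $\tilde\theta$ minimises
$$s\,\hat P_1L+\lambda\sqrt{\frac m2\Big(\frac1{n_l}+\frac1{n_u}\Big)}\;(\hat P_2-\hat P_3)H-\tau\Gamma .\tag{1}$$

The middle term of (1) has the same covariance as the correction used by DeSSL, but it is independent of the loss term. The proof shows that the gains $\Gamma$ pay for the missing correlation. Repairing a model on subsets where another does better is an idea from multicalibration and bias bounties (Hébert-Johnson et al., 2018; Globus-Harris, Kearns and Roth, 2022).

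**Improperness is necessary.** In the toy example, let $P(y=1)=\frac12\pm\frac1{20\sqrt{n_l}}$. DeSSL has zero excess risk. By Le Cam's two-point argument, every proper supervised learner with $5n_l$ labels has excess risk of order $n_l^{-1/2}$ for one of the two signs.

**Infinite classes.** Suppose that $M$ models approximate every model within $\zeta$, in supremum norm, for both $L$ and $\lambda H$. Then Theorem 3.1 holds with an additional error $9\zeta n_l/m$, as shown at the end of Appendix B.

### 3.2 Does the generalisation bound need unlabelled data?

Suppose that each of $n$ points is labelled independently with probability $\pi$, and let $\mathcal L$ and $\mathcal U$ index the labelled and unlabelled points. Theorem 3.6 of Schmutz et al. bounds the generalisation gap by $2R_n$ plus a confidence term, where

$$R_n=\mathbb E_\varepsilon\sup_\theta\Big(\frac1{n\pi}\sum_{i\in\mathcal L}\varepsilon_i(L-\lambda H)(\theta;z_i)+\frac\lambda{n(1-\pi)}\sum_{i\in\mathcal U}\varepsilon_iH(\theta;x_i)\Big)$$

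and the $\varepsilon_i$ are independent uniform signs. This yields an expected excess risk of at most $2\,\mathbb ER_n$ plus a remainder.

Now discard the unlabelled data. Draw signs for the labelled points, hide the labels with $\varepsilon_i=1$, and treat the test input as one more point with a hidden label:

$$\hat f(x)=\arg\min_\theta\ \sum_{i\in\mathcal L:\,\varepsilon_i=-1}(L-\lambda H)(\theta;z_i)+\lambda\sum_{i\in\mathcal L:\,\varepsilon_i=1}H(\theta;x_i)+\lambda H(\theta;x).\tag{2}$$

Ties are broken by a rule that depends only on the function being minimised.

**Theorem 3.2.** *For any class $\Theta$, any bounded $L$ and $H$, and every $P$, the predictor (2) satisfies*
$$\mathbb E\,\mathcal R(\hat f)\le\inf_\theta\mathcal R(\theta)+2\,\mathbb ER_n .$$

So no fixed surrogate can make this guarantee better than what supervised learning achieves with the same labels, however large the class. The proof, in Appendix C, adapts the exchangeability argument of Haussler, Littlestone and Warmuth (1994).

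### 3.3 Does the asymptotic gain need unlabelled data?

Theorem 3.5 of Schmutz et al. concerns smooth parametric models, where excess risks are of order $1/n_l$. Let $\Theta\subset\mathbb R^d$ be compact and convex. Assume that $L$, $H$ and their first three derivatives in $\theta$ are uniformly bounded. Assume also that $\mathcal R$ has a unique minimiser $\theta^*$, which is interior and has a positive definite Hessian $V$. With gradients taken at $\theta^*$, put

$$T_L=\operatorname{Tr}(V^{-1}\operatorname{Cov}\nabla L),\quad T_H=\operatorname{Tr}(V^{-1}\operatorname{Cov}\nabla H),\quad T_{LH}=\operatorname{Tr}(V^{-1}\operatorname{Cov}(\nabla L,\nabla H)).$$

Let $\hat V=\hat P_l\nabla^2L(\hat\theta_{CC})$, and define

$$\hat f(x)=\hat\theta_{CC}-\frac\lambda{n_l}\hat V^{-1}\big(\nabla H(\hat\theta_{CC};x)-\hat P_l\nabla H(\hat\theta_{CC})\big).\tag{3}$$

Use $\hat\theta_{CC}$ if this is undefined or outside $\Theta$.

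**Proposition 3.3.** *Under these assumptions, let $n_l\to\infty$ and $n_l/n_u\to\nu<\infty$. The excess risks of DeSSL and of (3), multiplied by $n_l$, converge in law. The means of the limits are, respectively,*
$$\tfrac12T_L-\lambda T_{LH}+\tfrac12\lambda^2(1+\nu)T_H\qquad\text{and}\qquad\tfrac12T_L-\lambda T_{LH}.$$

See Appendix D for the proof. The supervised predictor keeps the benefit of the control variate without paying for its variance. At the value of $\lambda$ that is best for DeSSL, it gains twice as much over the complete case. Letting the parameter depend on the test input is a known device in regression and density estimation (Forster and Warmuth, 2002; Mourtada and Gaïffas, 2022).

## 4 Examples

Let $x\in\{-1,0,1\}^M$ and $y\in\{-1,1\}$. Model $k$ reads the coordinate $x_k$. We use either the *classification loss* $(1-yx_k)/2$, for which $x_k=0$ means a coin toss, or the *cross-entropy* $-\log\frac{1+\alpha yx_k}2$. The surrogate is the pseudo-label loss $H(k;x)=\min_yL(k;x,y)$.

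Both theorems below are proved in Appendix E. Their lower bounds cover arbitrary predictions, including those that no model makes.

### 4.1 DePseudo-label

**Theorem 4.1.** *Take the classification loss, $\lambda=1$ and $n_u=\infty$, so that $B=1$. Let $M\ge64$ and $\log M\le n_l$. There are $M$ distributions under each of which DeSSL has zero excess risk, while every supervised learner with $5n_l$ labels has expected excess risk at least $\frac{\log M}{120\,n_l}$ on average over them.*

Against $5n_l$ labels, the largest possible advantage of DeSSL at spread $1$ therefore lies between $\log M/(120n_l)$ and $C\log^2(Mn_l)/n_l$.

### 4.2 Pseudo-label

Let $\gamma=\sqrt{\log M/(60n_l)}$ and $\alpha=2\gamma/(1+2\gamma)$. Put $h=\frac12$ for the classification loss and $h=\log(1+\alpha)$ for the cross-entropy.

**Theorem 4.2.** *Let $M\ge2^{16}$ and $\log M\le n_l$. For either loss, there are $M$ distributions such that:*

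1. *with $\lambda=50$ and $n_u=\infty$, the minimiser of $\hat{\mathcal R}_{SSL}$ has expected excess risk at most $\gamma h/M$ under each of them;*
2. *every supervised learner with $5n_l$ labels has expected excess risk at least $\gamma h/4$ on average over them.*

Here the spread is $B=50h$, so the advantage of biased SSL is of order $B\sqrt{\log M/n_l}$. No method can have an advantage of larger order, because the complete case has excess risk $O(B\sqrt{\log M/n_l})$.

In this family the best model is also the most confident on average, which is the premise of pseudo-labelling. Now let $n_l\to\infty$ with $\log M=o(n_l)$. By Theorem 3.1, DeSSL with *any* surrogate of spread $O(h)$ has average excess risk at least $(\frac14-o(1))\gamma h$. Debiasing can thus remove the entire leading-order advantage of a correct premise.

## 5 Conclusion

For finite classes of bounded spread, and up to logarithms, unlabelled data can be worth $n_l^{-1/2}$ in risk to a biased objective but only $n_l^{-1}$ to a debiased one. Any larger gain of DeSSL over the complete case is also available to an improper supervised learner with slightly more labels.

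Several limits should be kept in mind. Our upper and lower bounds differ by a factor $\log^2(Mn_l)/\log M$, which matters for exponentially large classes. The learner of Theorem 3.1 is not computationally efficient. For the cross-entropy, Bayesian averaging already has excess risk $O(\log M/n_l)$, so that theorem is informative only at small spread, as in Section 4.2. Finally, our results do not cover surrogates learned from the unlabelled data, the dynamics of stop-gradient training, or confidence intervals for parameters.

## References

- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: PS*, 2005.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.
- V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.
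- V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
- S. Dughmi, A. F. Pour. Relatively Smart II: tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026, and their earlier work summarised there.
- J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.
- I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. *FAccT*, 2022.
- A. Golovnev, D. Pál, B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.
- C. Göpfert et al. When can unlabeled data improve the learning rate? *COLT*, 2019.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*, 1994.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
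- M. Lopes, R. Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- P. Mani, P. Xu, Z. Lipton, M. Oberst. No free lunch: non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.
- J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- H. Schmutz, O. Humbert, P.-A. Mattei. Don't fear the unlabelled: safe semi-supervised learning via debiasing. *ICLR*, 2023. arXiv:2203.07512.
- N. Shoham et al. Prediction-powered semi-supervised learning with online power tuning. *NeurIPS*, 2025.
- J. Su, Y. Zhou, J. Huang. Prediction-powered regression via calibration: beyond the supervised minimax benchmark. arXiv:2611.30976, 2026.
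- I. Tolstikhin, D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.
- Z. Xu, D. Witten, A. Shojaie. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741, 2025.
- O. Yuval, S. Rosset. Semi-supervised empirical risk minimization: using unlabeled data to improve prediction. *Electron. J. Stat.*, 2022.
- B. Zhu et al. Doubly-robust self-training. *NeurIPS*, 2023.

## A Two lemmas on the soft maximum

For $\beta>0$ and $w\in\mathbb R^M$, let $\Phi(w)=\beta^{-1}\log\sum_je^{\beta w_j}$ and $\omega_j=\partial_j\Phi$. The $\omega_j$ are positive, log-concave and sum to one. Moreover,

$$0\le\Phi(w)-\max_jw_j\le\frac{\log M}\beta,\qquad D\omega_j[u]=\beta\sum_k\omega_j\omega_k(u_j-u_k).\tag{4}$$

We use three standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
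- **(F2)** A log-concave density gives mass at least $1/e$ to each half-space containing its mean (Lovász and Vempala, 2007, Lemma 5.12).
- **(F3)** If $Z$ is standard Gaussian, $0\le f\le1$ and $\mathbb Ef(Z)=p>0$, then $\|\mathbb E[Zf(Z)]\|\le p\sqrt{2\log(1/p)}$.

To check (F3), put $a=\mathbb E[Zf]/p$. Jensen's inequality gives $\|a\|^2\le\log\mathbb E[e^{\langle a,Z\rangle}f/p]\le\|a\|^2/2+\log(1/p)$.

### A.1 Gaussian approximation

The following lemma is a counterpart, for expected maxima, of recent central limit theorems under arbitrary covariance (Chernozhukov et al., 2026; Lopes and Masini, 2026). We prove the form we need and claim no priority for it. The interpolation follows Chatterjee (2005) and Chernozhukov et al. (2013).

**Lemma A.1.** *Let $X=\sum_i\xi_i$, where the $\xi_i\in\mathbb R^M$ are independent and centred, satisfy $\|\xi_i\|_\infty\le b\le1/\beta$, and form at most two groups of identically distributed vectors. Let $G$ be centred Gaussian with the same covariance $\Sigma$ as $X$. For all $v\in\mathbb R^M$ and $\zeta\in(0,1]$,*

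$$|\mathbb E\Phi(v+X)-\mathbb E\Phi(v+G)|\le Cb\log M\,\log(1/\zeta)+\sqrt\zeta\;\mathbb E(\|X\|_\infty+\|G\|_\infty).$$

*Proof.* Take $G$ independent of $X$, and fix $t\in(0,1)$. Define

$$\Psi(w)=\mathbb E\Phi(w+\sqrt{1-t}\,G),\qquad p_j=\partial_j\Psi,\qquad I(w;u)=\sum_j\frac{(Dp_j(w)[u])^2}{p_j(w)} .$$

By (F1), $p_j=e^{-\varphi_j}$ with $\varphi_j$ convex. Let primes denote derivatives in the direction $u$. Then $I=\sum_jp_j(\varphi_j')^2$ and $p_j''=p_j((\varphi_j')^2-\varphi_j'')$. Since $\sum_jp_j''=0$, we have $\sum_jp_j\varphi_j''=I$. As $\varphi_j''\ge0$, it follows that $\sum_j|p_j''|\le2I$. Hence, for any $\tilde u$,

$$|D^3\Psi(w)[\tilde u,u,u]|\le2\|\tilde u\|_\infty I(w;u).\tag{5}$$

If $\|u\|_\infty\le b$, then $|\varphi_j'|\le2$ by (4). So $|I'|=|\sum_jp_j(2\varphi_j'\varphi_j''-(\varphi_j')^3)|\le6I$, and

$$I(w+ru;u)\le e^6I(w;u)\qquad(0\le r\le1).\tag{6}$$

Write $G=\Sigma^{1/2}Z$. Gaussian integration by parts gives $\sqrt{1-t}\,\Sigma^{1/2}\nabla p_j(w)=\mathbb E[Z\,\omega_j(w+\sqrt{1-t}\,G)]$. If $\xi_i$ belongs to a group of size $N$, its covariance is at most $\Sigma/N$. By (F3), for every fixed $w$,

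$$\mathbb E\,I(w;\xi_i)\le\frac2{N(1-t)}\sum_jp_j\log\frac1{p_j}\le\frac{2\log M}{N(1-t)}.\tag{7}$$

Let $F(t)=\mathbb E\Phi(v+\sqrt t\,X+\sqrt{1-t}\,G)$ and $W_i=v+\sqrt t\,(X-\xi_i)$, and let $\tilde\xi_i$ be an independent copy of $\xi_i$. Differentiating, integrating by parts in $G$ and using $\mathbb E\xi_i=0$, we get

$$2F'(t)=\sum_i\mathbb E\Big[\int_0^1D^2\Psi(W_i+r\sqrt t\,\xi_i)[\xi_i,\xi_i]\,dr-D^2\Psi(W_i+\sqrt t\,\xi_i)[\tilde\xi_i,\tilde\xi_i]\Big].$$

If both Hessians were evaluated at $W_i$, the expectations would cancel. Moving the first to $W_i$ costs at most $2be^6\sup_w\mathbb EI(w;\xi_i)$, by (5) and (6). Moving the second costs at most $2b\sup_w\mathbb EI(w;\xi_i)$, by (5) and the independence of $\tilde\xi_i$. Summing (7) over the two groups gives $|F'(t)|\le Cb\log M/(1-t)$.

Integrate this over $[0,1-\zeta]$. Since $\Phi$ is 1-Lipschitz for $\|\cdot\|_\infty$, the remaining difference $|F(1)-F(1-\zeta)|$ is at most $\sqrt\zeta\,\mathbb E(\|X\|_\infty+\|G\|_\infty)$. ∎

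### A.2 Sparse contrasts control a change of covariance

The next lemma is the key step. It bounds a sum over all models using only conditions on about $\log M$ models at a time. Such conditions are simple enough to be tested on a labelled sample. Write $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$.

**Lemma A.2.** *Let $G\sim\mathcal N(0,\Sigma)$ in $\mathbb R^M$, and let $\operatorname{osc}(v)\le2$. Put*
$$p_j=\mathbb E\,\omega_j(v+G),\qquad Q_{jk}=\beta\,\mathbb E\,(\omega_j\omega_k)(v+G).$$
*Let $\ell\ge1$, $\beta Me^{-\ell}\le1$, $q\ge7\ell+2$ and $a>0$. Suppose that $u^1,\dots,u^M\in\mathbb R^M$ and $\rho_0,\dots,\rho_M\ge0$ satisfy $\operatorname{osc}(u^j)\le\rho_0$ and*
$$|\langle c,u^j\rangle|\le a\sqrt{c^\top\Sigma c}+\rho_j\|c\|_1\quad\text{for every contrast }c .$$
*Then*
$$\Big|\sum_{j,k}Q_{jk}(u^j_j-u^j_k)\Big|\le9a\sqrt\ell+2\beta\sum_jp_j\rho_j+2\rho_0 .$$

*Proof.* Write $G_k=\langle g_k,Z\rangle$, where $Z$ has the standard Gaussian law $\mu$. Put $t=\sqrt\ell/a$. First fix an index $j$ with $p_j\ge2e^{-\ell}$, and define

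$$d_k(z)=v_j-v_k+\langle g_j-g_k,z\rangle+\ell/\beta,\qquad E=\{z:d_k(z)\ge0\text{ for all }k\}.$$

Outside $E$ we have $\omega_j\le e^{-\ell}$, so $\mu(E)\ge p_j-e^{-\ell}\ge e^{-\ell}$. Consider the perturbed constraints

$$K_k=\{z:d_k(z)+t(u^j_j-u^j_k)+2t\rho_j\ge0\},\qquad K_S=\bigcap_{k\in S}K_k .$$

*Step 1: few constraints leave a large set.* Let $|S|\le q-1$. Embed the contrasts supported on $S\cup\{j\}$ by $c\mapsto(\sum_kc_kg_k,\,c)$. By the Hahn–Banach theorem, there are $z_0$ and $e$ with $\|z_0\|\le a$ and $\|e\|_\infty\le\rho_j$ such that, for these contrasts,

$$\langle c,u^j\rangle=\Big\langle\sum_kc_kg_k,\,z_0\Big\rangle+\langle c,e\rangle .$$

In particular, $u^j_j-u^j_k\ge\langle g_j-g_k,z_0\rangle-2\rho_j$ for $k\in S$. Hence $K_S\supseteq E-tz_0$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives

$$\mu(K_S)\ge\mu(E-tz_0)\ge\mu(E)^2e^{-t^2\|z_0\|^2}\ge e^{-3\ell}.\tag{8}$$

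*Step 2: a point of small norm satisfies all constraints.* We run the classical centre-of-gravity method, starting from $S=\emptyset$. While the mean of $\mu(\cdot\mid K_S)$ lies outside some $K_k$, add $k$ to $S$. By (F2), each addition multiplies $\mu(K_S)$ by at most $1-1/e<e^{-3/7}$. After $\lfloor7\ell\rfloor+1\le q-1$ additions, this would contradict (8). So the procedure stops earlier, at a mean $z_j$ that lies in every $K_k$. By (8) and (F3), $\|z_j\|\le\sqrt{6\ell}$.

*Step 3: summation.* We have $\sum_kQ_{jk}=\beta p_j$. By (4) and integration by parts, $\sum_kQ_{jk}(g_j-g_k)=\mathbb E[Z\omega_j(v+G)]$, whose norm is at most $p_j\sqrt{2\ell}$ by (F3). Multiply the inequality expressing $z_j\in K_k$ by $Q_{jk}$, and sum over $k$. Since $\sqrt{12}+1\le5$,

$$T_j:=\sum_kQ_{jk}\big[v_j-v_k+t(u^j_j-u^j_k)\big]\ge-p_j(5\ell+2t\beta\rho_j).$$

For an index with $p_j<2e^{-\ell}$, use $T_j\ge-\beta p_j(2+t\rho_0)$ instead. These indices together contribute at least $-4-2t\rho_0$.

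Now sum over all $j$. The terms $Q_{jk}(v_j-v_k)$ cancel, because $Q$ is symmetric. Dividing by $t$ gives the required lower bound. Replacing every $u^j$ by $-u^j$ gives the upper bound. ∎

## B Proof of Theorem 3.1

Write $n=n_l$ and $\Theta=\{1,\dots,M\}$. Absorb $\lambda$ into $H$, and rescale so that $B=1$. Subtracting the loss and surrogate of model 1 from those of every model changes no algorithm and no difference of risks. We may therefore assume $|L_j|,|H_j|\le1$.

The case $n_u<m$ is immediate. If $\ell>m$, the bound is trivial. So assume $n_u\ge m\ge\ell$, and put $\Delta=\min\{\ell^2/m,(\ell/m)^{3/4}\}$. Since $m\le n$, we have $m/(5n)\le\tau\le1/4$.

**Step 1: what the patches certify.** We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of events with growth function $\mathcal S$, with probability at least $1-1/m$, every event $E$ in the class satisfies

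$$|P(E)-\hat P_0(E)|\le2\sqrt{\max\{P(E),\hat P_0(E)\}\,\frac{\log\mathcal S(2m)+\log(8m)}m}.$$

Apply this to the events $A\cap\{L_j-L_k>t\}$, where $A$ is a region and $t\in\mathbb R$. These include the regions themselves. Half-spaces in $\mathbb R^q$ have VC dimension $q+1$, so

$$\mathcal S(2m)\le(M(2m+1))^{q+2}\le e^{2(q+2)\ell}.$$

Also $\log(8m)\le2\ell$. It follows that $|\sqrt{P(E)}-\sqrt{\hat P_0(E)}|\le\delta$ for all these events. From now on, condition on a first batch with this property. The complementary event adds at most $1/m\le\Delta$ to the expected risk.

For $|D|\le1$ we have $D=\int_0^1(\mathbb 1[D>t]-\mathbb 1[-D>t])\,dt$. Therefore

$$\big|(P-\hat P_0)[(L_j-L_k)\mathbb 1_A]\big|\le4\delta\sqrt{\hat P_0(A)}+2\delta^2 .$$

By the definition of $\Gamma$, for all $j$, $k$ and all regions $A$,

$$\mathcal R(f_j)\le\mathcal R_j-\Gamma_j,\qquad\big|P[(L_j-L_k)\mathbb 1_A]\big|\le\Gamma_j+\Gamma_k+8\delta\sqrt{P(A)}+12\delta^2 .\tag{9}$$

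Let $c$ be a contrast, let $\psi=\sum_ic_i(H_i-PH_i)$, and let $\sigma^2=P\psi^2$. The values of $\psi$ lie in an interval $[-T_-,T_+]$ containing zero, with $T_-+T_+\le\|c\|_1$. The sets $\{\pm\psi>t\}$ are regions. Split the following integral at $\sigma$ and $\sigma/\delta$, using Cauchy–Schwarz on the middle part and Chebyshev's inequality on the last:

$$\int_0^{T_\pm}\sqrt{P(\pm\psi>t)}\,dt\le\sigma+\sigma\sqrt{\log_+(1/\delta)}+\delta T_\pm\le2\sigma\sqrt\ell+\delta T_\pm .$$

(For $\delta>1$ the bound is trivial.) Integrating (9) over these level sets gives

$$|\operatorname{Cov}(L_j-L_k,\psi)|\le32\,\delta\sqrt\ell\,\sigma+(\Gamma_j+\Gamma_k+20\delta^2)\|c\|_1 .\tag{10}$$

Using only $P(A)\le1$ in the same integration gives

$$|\operatorname{Cov}(L_j-L_k,H_j-H_k)|\le2(\Gamma_j+\Gamma_k+8\delta+12\delta^2).\tag{11}$$

**Step 2: passing to Gaussian vectors.** DeSSL maximises $-\mathcal R+X$, and (1) maximises $-s\mathcal R+\tau\Gamma+X'$, where $X$ and $X'$ are centred. Let $\Sigma_L$ and $\Sigma_H$ be the covariance matrices of $L$ and $H$, and let $K_{jk}=\operatorname{Cov}(L_j,H_k)$. For $r\in[0,1]$, set

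$$\Sigma_r=\frac1n\Big(\Sigma_L+\Big(1+\frac n{n_u}\Big)\Sigma_H-r(K+K^\top)\Big)\succeq\frac{1-r^2}n\,\Sigma_H .\tag{12}$$

The inequality holds because $\operatorname{Cov}(L-rH)\succeq0$. The weights in (1) were chosen so that $\operatorname{Cov}X'=\Sigma_0$, while $\operatorname{Cov}X=\Sigma_1$.

Take $\beta=m/20$ if $\ell^5\le m$, and $\beta=(m/20)(\ell/m)^{1/4}$ otherwise. Define $F(v,r)=\mathbb E\Phi(v+G_r)$, where $G_r\sim\mathcal N(0,\Sigma_r)$.

Both $X$ and $X'$ satisfy the assumptions of Lemma A.1 with $b=4/m$. Their coordinates are bounded by $6$ and have variance at most $5/m$, so $\mathbb E\|G_r\|_\infty\le4$ for $r\in\{0,1\}$. With $\zeta=(\ell/m)^2$, the error in that lemma is at most $C(\ell/m)\log(em/\ell)\le C\Delta$. Together with (4), this gives, for every $v$,

$$|\mathbb E\max(v+X)-F(v,1)|\le C\Delta,\qquad|\mathbb E\max(v+X')-F(v,0)|\le C\Delta .\tag{13}$$

**Step 3: the gains pay for the correlation.** Let $\operatorname{osc}(v)\le2$ and $0<r<1$, and define $p$ and $Q$ as in Lemma A.2 with $G=G_r$. Then $\nabla_vF=p$. Gaussian interpolation and (4) give

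$$\partial_rF=-\frac1n\sum_{j,k}Q_{jk}(K_{jj}-K_{jk}).$$

We claim that there is a function $e$, not depending on $v$, such that

$$|\partial_rF|\le\tau\langle p,\Gamma\rangle+e(r),\qquad\int_0^1e(r)\,dr\le C\Delta .\tag{14}$$

Suppose first that $\ell^5\le m$, so that $\delta^2\le C\ell^2/m$. Put $u^j_k=\frac1n(K_{jk}-\sum_ip_iK_{ik})$. By the symmetry of $Q$, we have $\partial_rF=-\sum_{j,k}Q_{jk}(u^j_j-u^j_k)$. Average (10) over its second index with weights $p$, and use (12). This shows that Lemma A.2 applies with

$$a=\frac{32\,\delta\sqrt\ell}{\sqrt{n(1-r^2)}},\qquad\rho_j=\frac{\Gamma_j+\langle p,\Gamma\rangle+20\delta^2}n,\qquad\rho_0=\frac1n .$$

Its condition on $\beta$ holds because $\beta Me^{-\ell}=\beta/m$. We obtain

$$|\partial_rF|\le\frac{4\beta}n\langle p,\Gamma\rangle+\frac{C\ell^2}{m\sqrt{1-r^2}} .$$

Since $4\beta/n\le\tau$, this proves (14).

Suppose now that $\ell^5>m$, so that $\delta\le C\sqrt{\ell/m}$. Symmetrising and using (11),

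$$|\partial_rF|=\frac1{2n}\Big|\sum_{j,k}Q_{jk}\operatorname{Cov}(L_j-L_k,H_j-H_k)\Big|\le\frac\beta n\big(2\langle p,\Gamma\rangle+8\delta+12\delta^2\big),$$

which again gives (14).

Take $v=-\mathcal R$ or $v=-s\mathcal R$. As $0\le\Gamma\le1$, the vectors $v\pm\tau(1-r)\Gamma$ have oscillation at most $2$. By (14), the derivative of $r\mapsto F(v+\tau(1-r)\Gamma,r)$ is at most $e(r)$. With the opposite sign, it is at least $-e(r)$. Integrating and using (13),

$$\mathbb E\max(v-\tau\Gamma+X')-C\Delta\le\mathbb E\max(v+X)\le\mathbb E\max(v+\tau\Gamma+X')+C\Delta .\tag{15}$$

**Step 4: from maxima to risks.** In the next display, the first maximum is attained at $\hat\theta_{DeSSL}$, and the second is at least its value there. Hence

$$\max(-\mathcal R+X)-\max(-s\mathcal R+X)\le(s-1)\,\mathcal R(\hat\theta_{DeSSL}).\tag{16}$$

Similarly, evaluating at $\tilde\theta$ and using $2\tau=s-1$,

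$$\max(-\mathcal R-\tau\Gamma+X')-\max(-s\mathcal R+\tau\Gamma+X')\ge(s-1)\big(\mathcal R(\tilde\theta)-\Gamma(\tilde\theta)\big).\tag{17}$$

By (9), the right side of (17) is at least $(s-1)\mathcal R(\hat f)$. By (15), the expectation of the left side of (17) exceeds that of the left side of (16) by at most $C\Delta$. Dividing by $s-1\ge2m/(5n)$ proves the theorem. ∎

For the extension to infinite classes, run the learner on the $M$ approximating models. The approximant of $\hat\theta_{DeSSL}$ minimises the DeSSL objective among them up to $3\zeta$, and its risk differs from that of $\hat\theta_{DeSSL}$ by at most $\zeta$. Using it in (16) adds at most $\zeta+3\zeta/(s-1)\le9\zeta n/m$ to the final bound.

## C Proof of Theorem 3.2

Condition on $n_l$. Put $N=n_l+1$ and $a=L-\lambda H$. Let $z_1,\dots,z_{N-1}$ be the labelled points and $z_N$ the test point, and give the test point an independent sign $\varepsilon_N$ as well. Let $\tilde\theta$ minimise

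$$J(\theta)=\sum_{i\le N:\,\varepsilon_i=-1}a(\theta;z_i)+\lambda\sum_{i\le N:\,\varepsilon_i=1}H(\theta;x_i).$$

For every fixed $\theta$,

$$\sum_{i:\,\varepsilon_i=1}L(\tilde\theta;z_i)=J(\tilde\theta)+\sum_{i\le N}\varepsilon_ia(\tilde\theta;z_i)\le J(\theta)+\sup_{\theta'}\sum_{i\le N}\varepsilon_ia(\theta';z_i).$$

When $\varepsilon_N=1$, we have $\tilde\theta=\hat f(x_N)$. By exchangeability, the left side therefore has expectation $\frac N2\mathbb E\mathcal R(\hat f)$. Also $\mathbb EJ(\theta)=\frac N2\mathcal R(\theta)$. Hence

$$\mathbb E[\mathcal R(\hat f)\mid n_l]\le\inf_\theta\mathcal R(\theta)+2\,\mathfrak r_{n_l+1},\qquad\mathfrak r_N=\frac1N\mathbb E\sup_\theta\sum_{i\le N}\varepsilon_ia(\theta;z_i).$$

The sequence $\mathfrak r_N$ is non-increasing, because an average of $N$ terms is the mean of its leave-one-out averages. Now $n_l\sim\mathrm{Bin}(n,\pi)$. Let $n'\sim\mathrm{Bin}(n-1,\pi)$. Jensen's inequality, applied to the signs of the unlabelled points, gives

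$$\mathbb ER_n\ge\frac{\mathbb E[n_l\,\mathfrak r_{n_l}]}{n\pi}=\mathbb E\,\mathfrak r_{n'+1}\ge\mathbb E\,\mathfrak r_{n_l+1}.\qquad∎$$

## D Proof of Proposition 3.3

The uniform law of large numbers makes $\hat\theta_{DeSSL}$ consistent. Expanding its first-order condition and applying the central limit theorem,

$$\sqrt{n_l}(\hat\theta_{DeSSL}-\theta^*)\to\mathcal N(0,V^{-1}SV^{-1}),\qquad S=\operatorname{Cov}(\nabla L-\lambda\nabla H)+\nu\lambda^2\operatorname{Cov}\nabla H .$$

A second-order expansion of $\mathcal R$ shows that the rescaled excess risk converges in law to a variable with mean $\frac12\operatorname{Tr}(V^{-1}S)$. This is the first formula. Taking $\lambda=0$ gives $\frac12T_L$ for the complete case.

In (3), $\hat V\to V$ in probability, and the correction is $O_p(1/n_l)$ uniformly in $x$. Expanding the loss around $\hat\theta_{CC}$,

$$n_l\big(\mathcal R(\hat f)-\mathcal R(\hat\theta_{CC})\big)=-\lambda P\big[\nabla L(\hat\theta_{CC})^\top\hat V^{-1}\big(\nabla H(\hat\theta_{CC})-\hat P_l\nabla H(\hat\theta_{CC})\big)\big]+O_p(1/n_l).$$

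The right side tends to $-\lambda T_{LH}$ in probability, and Slutsky's lemma concludes. ∎

## E Proofs of Theorems 4.1 and 4.2

Put $u_k=yx_k$ and $N=5n_l$. Under the reference law $P_\circ$, the label $y$ is uniform, and the $u_k$ are independent of $y$ and of each other, with probabilities $(\frac14,\frac12,\frac14)$ on $(-1,0,1)$.

In each proof we define laws $P_1,\dots,P_M$ and draw the true index $J$ uniformly. Let $\bar y$ be the conditional mean of the test label, given the test input and the $N$ training points. Given this information, every prediction has expected classification loss at least $(1-|\bar y|)/2$. Its expected cross-entropy is at least the entropy of the label, which is at least $\log2-\bar y^2$.

**Proof of Theorem 4.1.** Let $\kappa=\log M/(30n_l)$. Under $P_j$, a point is *informative* with probability $\kappa$. It is then drawn as under $P_\circ$, except that $u_j=1$. Otherwise $x=0$ and $y$ is uniform.

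The DeSSL objective of model $k$ is $PH_k+\hat P_l\mathbb 1[u_k=-1]$. Model $j$ is the unique minimiser of the first term and makes the second vanish. So DeSSL returns $j$, which is the best model.

Informative points are exactly those with $x\ne0$. Suppose that the test point is informative and that $T$ training points are. The posterior law of $J$ is uniform on the indices $k$ that have $u_k=1$ at those $T$ points and $x_k\ne0$ at the test point. Given $T$, there are $1+U$ such indices, where $U\sim\mathrm{Bin}(M-1,4^{-T}/2)$. The $U$ wrong indices predict independent uniform signs. Hence, given that the test point is informative,

$$\mathbb E\bar y^2=\mathbb E[y\bar y]=\mathbb E\frac1{1+U}\le\frac{2\,\mathbb E4^T}M=\frac{2(1+3\kappa)^N}M\le\frac2{\sqrt M}\le\frac14 .$$

Any learner therefore has average loss at least $\frac14$ on informative points, where model $J$ has loss zero. On the other points, every prediction has expected loss $\frac12$. The average excess risk is at least $\kappa/4$. ∎

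**Proof of Theorem 4.2.** Let $P_j$ be as $P_\circ$, except that $u_j$ has probabilities $(\frac14,\frac12-\gamma,\frac14+\gamma)$. Note that $\gamma\le1/6$ and $\alpha\le1/3$. For both losses, $H_k$ equals a constant minus $h|x_k|$, and $|L_k-L_j|\le3h$. Under $P_j$, every $k\ne j$ satisfies

$$P(L_k-L_j)=P(H_k-H_j)=\gamma h .$$

For $k$ to minimise the biased objective, we need $\hat P_l(L_j-L_k)\ge50\gamma h$. By Hoeffding's inequality, this has probability at most $\exp(-2500\,n_l\gamma^2/18)\le M^{-2}$. A union bound proves the first claim.

For the second, the density of $P_k$ with respect to $P_\circ$ is $1+2\gamma(2|x_k|-1)+2\gamma yx_k$. Its second moment under $P_\circ$ is $1+6\gamma^2$. Let $\Lambda_k$ be the likelihood ratio of the training sample, and let $w_k$ be the posterior probability that $J=k$. By Cauchy–Schwarz,

$$\mathbb E\sum_kw_k^2=\mathbb E\,w_J=\frac1M\sum_k\mathbb E_\circ[\Lambda_kw_k]\le\sqrt{\frac{(1+6\gamma^2)^N}M}\le M^{-1/4}\le\frac1{16}.$$

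Given the training sample, the test input has density $D=1+2\gamma\sum_kw_k(2|x_k|-1)\ge\frac12$ with respect to its law under $P_\circ$. Moreover, $\bar y=2\gamma\sum_kw_kx_k/D$. Under $P_\circ$ the $x_k$ are independent and centred, with variance $\frac12$. Thus

$$\mathbb E\bar y^2\le4\gamma^2\,\mathbb E\sum_kw_k^2\le\gamma^2/4 .$$

For the classification loss, any learner has average risk at least $\frac12-\frac\gamma4$, while the best model has risk $\frac12-\frac\gamma2$. The difference is $\gamma/4\ge\gamma h/4$.

For the cross-entropy, any learner has average risk at least $\log2-\gamma^2/4$. Model $J$ is the true conditional law of the label. By Pinsker's inequality, its risk is at most

$$\log2-\Big(\frac12+\gamma\Big)\frac{\alpha^2}2=\log2-\frac{\gamma^2}{1+2\gamma}\le\log2-\frac{3\gamma^2}4 .$$

The difference is at least $\gamma^2/2\ge\gamma h/4$, since $h\le2\gamma$. ∎
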